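# Zero Variance Portfolio under Drifting Factor Loadings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum variance portfolios are trained on short windows because factor loadings change over time. We determine what this change costs. The $N$ assets are independent draws from a Gaussian factor model with time-varying loadings. The factor path and the serial dependence of idiosyncratic returns are arbitrary, subject to a bound on cross-sectional dispersion. When $N$ dominates the horizon $T$, the minimax cumulative out-of-sample variance is, to first order, the dispersion bound times an explicit capacity of the loading process. Suppose further that loadings on different factors are independent, with constant means and variances and convex, decaying autocorrelations. Then the zero variance portfolio trained on the entire past is within a factor $N/(N-T-1)$ of the minimax value for every $N\ge T+2$, although it has no tuning parameter and ignores the order of the observations. For stationary drift of this kind, we also bound the worst-case risk of every finite-window rule from below.

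**Keywords:** Factor Model, Interpolation, Minimax Risk, Minimum Variance Portfolio, Time-Varying Loadings

## 1 Introduction

Learning methods that fit their training data exactly can still predict well (Bartlett et al., 2020), and finance has begun to exploit this (Kelly et al., 2024). The supporting theory usually assumes that training and test data come from the same distribution. Financial markets violate that assumption. Firms change, and their betas revert toward the market average (Blume, 1975). An exact fit then looks especially dangerous, since it enforces constraints from days that no longer describe the market.

This paper studies the issue for the minimum variance portfolio (MVP). For a broad class of changing markets, we find that fitting the entire past exactly is asymptotically minimax.

### 1.1 MVP in a Changing Market

Let $\mathbf r_t\in\mathbb R^N$ be the returns on day $t=1,\dots,T$. A *rule* chooses weights $\omega_t$ with $\mathbf 1^\top\omega_t=1$ as a function of $\mathbf r_1,\dots,\mathbf r_{t-1}$, possibly with independent randomization. We evaluate it by its cumulative variance
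$$\mathbb{CV}(\omega)=\sum_{t=1}^T\mathbb E(\omega_t^\top\mathbf r_t)^2 .$$
When returns have conditional mean zero, this is the sum of the expected out-of-sample (OOS) variances.

Chang, Ding, Shi and Zhang (2026) study the *zero variance portfolio* (ZVP), the shortest weight vector whose in-sample returns all vanish. Trained on the entire past, it is
$$\widehat\omega_t=\arg\min\{\|\omega\|^2:\ \mathbf 1^\top\omega=1,\ \ \omega^\top\mathbf r_s=0\text{ for all }s<t\}.\tag{1}$$
They show that ZVP and a refinement of it can attain the oracle risk when assets far outnumber observations. Their motivation for this regime is that an evolving market calls for a short window. Their theory, however, has constant loadings and serially independent idiosyncratic returns. It leaves open how much variance is unavoidable when the market does evolve, and which rule achieves that level.

### 1.2 ZVP without a Window

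We answer both questions in the model
$$r_{it}=b_{it}^\top f_t+e_{it},\tag{2}$$
with Gaussian loadings and idiosyncratic returns that are independent across assets. The worst case is taken over all factor paths and all serial covariances of $e_{it}$ that keep the cross-sectional variance of daily returns at most $\sigma^2$.

Consider one factor whose loadings have constant mean $m$ and variance $v$ and follow a first-order autoregression. The coefficient $\rho_t\in[0,1]$ may vary arbitrarily with time, so slow drift and abrupt breaks are both allowed. Put
$$\kappa=\frac{m^2}{v}\Big(1+\sum_{t=2}^T\frac{1-\rho_t}{1+\rho_t}\Big).$$
We prove that, for every $N\ge T+2$,
$$\sigma^2\Big(\kappa+\frac TN\Big)\ \le\ \inf_{\omega}\sup\mathbb{CV}(\omega)\ \le\ \sup\mathbb{CV}(\widehat\omega)\ \le\ \frac{N}{N-T-1}\,\sigma^2\Big(\kappa+\frac TN\Big).\tag{3}$$
The infimum includes rules that know the whole schedule $(\rho_t)$. ZVP does not use the schedule, or even the order of past days.

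### 1.3 Contributions and Outline

Our contributions are threefold.

1. For an arbitrary Gaussian loading process, we find the minimax value when $N\gg T$, including its constant (Theorem 1).
2. We prove (3) for any number of factors whose loadings are independent, with constant means and variances and convex autocorrelations (Theorem 2).
3. For stationary drift of this kind, we bound the worst-case risk of every rule confined to a window, whatever estimator it uses (Theorem 3).

We also give conditions under which ZVP matches the factor-eliminating oracle despite drift (Theorem 4), and we extend its guarantee beyond Gaussian data (Theorem 5). Our sharp lower bound uses weak serial dependence. With serially independent idiosyncratic returns, we prove a lower bound that is weaker by a factor of order $\log N$, for autoregressive loadings (Proposition 2).

Econometric work on unstable loadings asks when principal components remain consistent (Bates et al., 2013), or estimates the model locally with a bandwidth (Su and Wang, 2017; Fan et al., 2024). Our tools are closer to online learning. Worst-case bounds against a fixed linear predictor, with lower bounds from orthogonal inputs, go back to Cesa-Bianchi et al. (1996); see also Hassibi et al. (1996). Herbster and Warmuth (2001) treat moving predictors, and Jacobsen et al. (2025) reduce them to fixed ones with a kernel on time. We use that reduction for Theorem 1. To our knowledge, the exact price of a given drift, and its attainment by interpolation without any kernel on time, are new.

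Section 2 presents the theory and Section 3 evaluates the bounds numerically. Section 4 concludes. All proofs are in Appendix A.

## 2 Theory

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\circ$ for the entrywise product, and $\preceq$ for the positive semidefinite order. The subscript $<t$ restricts a vector or matrix to days before $t$. The letter $C$ denotes a constant that may change from line to line.

In (2), the factors $f_t\in\mathbb R^q$ are unknown and nonrandom. Random factors that are independent of the other variables can be handled by conditioning. The number of factors $q$ is unrestricted. Let
$$m_t=\mathbb Eb_{it},\qquad \Lambda_{st}=\operatorname{Cov}(b_{is},b_{it}),\qquad \Psi_{st}=\operatorname{Cov}(e_{is},e_{it}).$$
We call $(m,\Lambda)$ the *drift law*. For a path $f=(f_t)$, define $\mu(f)\in\mathbb R^T$ and $G(f)\in\mathbb R^{T\times T}$ by
$$\mu(f)_t=m_t^\top f_t,\qquad G(f)_{st}=f_s^\top\Lambda_{st}f_t .$$

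**Assumption 1.**

(i) The paths $(b_{it},e_{it})_{t\le T}$ have the same law for all $i$. Idiosyncratic returns have mean zero and are uncorrelated with the loadings. Each $\Lambda_{tt}$ is positive definite, as is $\Gamma=G(f)+\Psi$.

(ii) The paths are Gaussian and independent across $i$.

(iii) $\Gamma_{tt}\le\sigma^2$ for all $t$.

Thus the return path of one asset has mean $\mu=\mu(f)$ and covariance $\Gamma$. For a given drift law and $\sigma$, let $\mathcal M$ be the set of markets $(f,\Psi)$ satisfying Assumption 1, and put
$$\mathbb{CV}^*=\inf_\omega\sup_{\mathcal M}\mathbb{CV}(\omega).$$
Rules may depend on the drift law and on $\sigma$. They observe returns only.

### 2.1 ZVP and Innovations

Let $\widehat\mu_t=\mathbf 1^\top\mathbf r_t/N$, $\mathbf z_t=\mathbf r_t-\widehat\mu_t\mathbf 1$ and $\widehat\Gamma_{st}=\mathbf z_s^\top\mathbf z_t/N$. A *taper* is a $T\times T$ correlation matrix $X$. Given a taper and a real number $\lambda$, set $K=\widehat\Gamma\circ X+\lambda I_T$ and
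$$\omega_t^{X,\lambda}=\frac1N\Big(\mathbf 1-\sum_{s<t}(K_{<t}^{-1}\widehat\mu_{<t})_s\,X_{st}\,\mathbf z_s\Big).\tag{4}$$
If $K_{<t}$ is not positive definite, use equal weights. Let $J$ be the taper whose entries are all one.

**Lemma 1.** *If $K$ is positive definite, then*
$$\sum_{t=1}^T(\mathbf r_t^\top\omega_t^{X,\lambda})^2\le\Big(\max_tK_{tt}\Big)\,\widehat\mu^\top K^{-1}\widehat\mu .$$
*If $\widehat\Gamma$ is positive definite, then $\omega_t^{J,0}=\widehat\omega_t$ and $N\|\widehat\omega_t\|^2=1+\widehat\mu_{<t}^\top\widehat\Gamma_{<t}^{-1}\widehat\mu_{<t}$.*

The inequality comes from the classical innovations identity; see Zhdanov and Kalnishkan (2013) for its use in online regression. The proof shows that the OOS return of ZVP is the intercept in the cross-sectional regression of today's returns on all past returns. This is a form of the equivalence between horizontal and vertical panel regressions studied by Shen et al. (2023). It also explains how ZVP can track drift: today's returns determine the coefficient that each past day receives.

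Under Assumption 1(i)–(ii), the population regression is
$$r_{it}=\alpha_t+\pi_t^\top r_{i,<t}+s_t\xi_{it},\tag{5}$$
where the $\xi_{it}$ are independent standard normal variables. Put $Q_t=\mu_{\le t}^\top\Gamma_{\le t}^{-1}\mu_{\le t}$ and $Q_0=0$. Let $\mathcal M^+\supset\mathcal M$ be the class in which Assumption 1(iii) is relaxed to $s_t^2\le\sigma^2$. In this class, a past pattern of returns may recur at any scale.

**Proposition 1.** *Suppose Assumption 1(i)–(ii) holds and $N\ge T+2$.*

*(i) We have $\alpha_t^2=s_t^2(Q_t-Q_{t-1})$ and*
$$\mathbb E(\widehat\omega_t^\top\mathbf r_t)^2=\alpha_t^2+s_t^2\,\frac{1-2/N+Q_{t-1}}{N-t-1}.\tag{6}$$

*(ii) Any rule with finite worst-case risk over $\mathcal M^+$ has zero in-sample returns almost surely, and its risk is at least that of ZVP in every market. Hence ZVP is exactly minimax over $\mathcal M^+$.*

The rest of the paper concerns the smaller class $\mathcal M$, where rules that do not interpolate can compete.

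### 2.2 The Price of Drift

Define the *capacity* of the drift law by
$$\kappa=\max\{\|\mu(f)\|^2:\ G(f)\preceq I_T\}.\tag{7}$$
The constraint set is compact because each $\Lambda_{tt}$ is positive definite. For a taper $X$, define
$$\kappa(X)=\sup_{g_1,\dots,g_T\in\mathbb R^q}\Big\{2\sum_tm_t^\top g_t-\sum_{s,t}X_{st}G(g)_{st}\Big\}\in[0,\infty].$$

The number $\kappa$ measures how much common risk can be present while returns reveal nothing about individual exposures that is useful for hedging. The number $\kappa(X)$ bounds the cost of learning to hedge with taper $X$. For the best taper, they agree.

**Lemma 2.** *We have $\kappa=\min_X\kappa(X)$.*

**Theorem 1.** *Consider any drift law with every $\Lambda_{tt}$ positive definite.*

*(i) For all $N$, $T$ and $0\le\sigma_0\le\sigma$, there is a market in $\mathcal M$ with $\sigma_0^2I_T\preceq\Psi\preceq\sigma^2I_T$ in which every rule satisfies*
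$$\mathbb{CV}(\omega)\ge(\sigma^2-\sigma_0^2)\kappa+\sigma^2T/N .$$

*(ii) Let $T\le N$, let $X$ attain the minimum in Lemma 2, and let $\lambda=\sigma^2\sqrt{T/N}$. For an absolute constant $C$,*
$$\sup_{\mathcal M}\mathbb{CV}(\omega^{X,\lambda})\le\sigma^2\big\{\kappa+C(1+\kappa)\sqrt{T/N}\big\}.$$

*In particular, $\mathbb{CV}^*/(\sigma^2\kappa)\to1$ if $T/N\to0$ and $\kappa$ is bounded away from zero.*

The term $\sigma^2\kappa$ does not depend on $N$, so adding assets cannot remove it.

*Remark 1.* In the market of part (i), one may multiply each day's returns by an independent random sign. Each sign pattern gives another market in $\mathcal M$ with the same lower bound. Under the mixture, returns are independent over time and have mean zero. The bound therefore concerns OOS variance proper and does not rely on predictable returns. □

### 2.3 Optimality of ZVP

The taper in Theorem 1 depends on the drift law, which an investor rarely knows. Under the next assumption, no tapering is needed.

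**Assumption 2.** Loadings on different factors are uncorrelated at all leads and lags. The loading on factor $j$ has constant mean $m_j$ and variance $v_j>0$. Its correlation between days $s<t$ is
$$c_{j,st}=\varphi_j(\Delta_{j,s+1}+\cdots+\Delta_{j,t}).$$
Here $\varphi_j:[0,\infty)\to[0,1]$ is convex and nonincreasing, $\varphi_j(0)=1$, and $\varphi_j(\infty)$ denotes its limit. The increments $\Delta_{j,t}\in[0,\infty]$ are arbitrary.

Each factor thus runs on its own clock. The assumption covers autoregressions with nonnegative coefficients, structural breaks, sums of permanent and transitory components, and long memory of the form $\varphi(x)=(1+x)^{-a}$. Because the factors are unrestricted, it only needs to hold after an invertible change of factor basis on each day.

Write $\chi_j^2=m_j^2/v_j$ and $\chi^2=\sum_j\chi_j^2$.

**Theorem 2.** *Suppose Assumption 2 holds.*

*(i) Each equation $c_jg_j=\mathbf 1$ has a nonnegative solution $g_j\in\mathbb R^T$, and*
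$$\kappa=\kappa(J)=\sum_j\chi_j^2\,\mathbf 1^\top g_j .$$
*For autoregressive loadings, meaning $c_{j,st}=\rho_{j,s+1}\cdots\rho_{j,t}$ with $\rho_{j,t}\in[0,1]$,*
$$\kappa=\sum_j\chi_j^2\Big(1+\sum_{t=2}^T\frac{1-\rho_{j,t}}{1+\rho_{j,t}}\Big).\tag{8}$$

*(ii) For every $N\ge T+2$,*
$$\sigma^2\Big(\kappa+\frac TN\Big)\le\mathbb{CV}^*\le\sup_{\mathcal M^+}\mathbb{CV}(\widehat\omega)\le\frac{N}{N-T-1}\,\sigma^2\Big(\kappa+\frac TN\Big).$$

As $T/N\to0$, the single rule (1) is therefore asymptotically minimax for all these drift laws at once. No condition is placed on the number of factors, and no lower bound on their strength. When $N/T\to\gamma>1$, the ratio of the two bounds tends to $\gamma/(\gamma-1)$. This is the double descent factor in Theorem 1(ii) of Chang et al. (2026).

In the *stationary autoregressive case* $\rho_{j,t}\equiv\rho$, define the persistence time $\tau=(1+\rho)/(1-\rho)$. Then $\kappa=\chi^2\{1+(T-1)/\tau\}$, and the worst-case variance per day is at least $\sigma^2(\chi^2/\tau+1/N)$. This floor stops improving appreciably once $N$ exceeds $\tau/\chi^2$.

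*Remark 2.* The horizon may exceed $N$. In the stationary autoregressive case, restart ZVP every $L\le N-2$ days and apply Theorem 2 to each block. The block capacities sum to at most $\kappa+\chi^2T/L\le(1+\tau/L)\kappa$. The restarted rule is thus within a factor $(1+\tau/L)N/(N-L-1)$ of the minimax value at every horizon. The factor tends to one if $\tau\ll L\ll N$. □

*Remark 3.* Some restriction on the drift is needed. Take $q=1$, $m_t=1$ and $\Lambda_{st}=(-1)^{s-t}$, so that $\kappa=1$. Let $T$ be even, $f_t=\sigma/\sqrt2$ and $\Psi=\sigma^2I_T/2$. Then $Q_T=T$ and $s_t^2\ge\sigma^2/2$. By Proposition 1, the risk of untapered ZVP is at least $\sigma^2T/2$. □

Ruling out serial dependence does not remove the cost of autoregressive drift.

**Proposition 2.** *Suppose Assumption 2 holds with autoregressive loadings and a common schedule $\rho_{j,t}=\rho_t$. For $0<\sigma_0<\sigma$, there is a market in $\mathcal M$ with $\Psi=\sigma_0^2I_T$ in which every rule satisfies*
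$$\mathbb{CV}(\omega)\ge\frac{2(\sigma^2-\sigma_0^2)\,\kappa}{4+\log(N+1)} .$$

We do not know whether the logarithm can be removed.

### 2.4 Why Not a Short Window

A rule *has window $L$* if $\omega_t$ depends on the returns only through $\mathbf r_{t-L},\dots,\mathbf r_{t-1}$.

**Theorem 3.** *Suppose Assumption 2 holds with $\Delta_{j,t}\equiv1$. For $0\le L\le\infty$, put $\tau_j(L)=\sum_{|h|\le L}\varphi_j(|h|)$. Every rule with window $L$ satisfies*
$$\sup_{\mathcal M}\frac{\mathbb{CV}(\omega)}{T}\ge\sigma^2\Big\{\sum_j\frac{\chi_j^2}{\tau_j(L)}+\frac1N\Big\},$$
*even if the supremum is restricted to $\|\Psi\|\le2\sigma^2$. In comparison, for fixed $q$, $\chi_j$ and $\varphi_j$,*
$$\lim_{T\to\infty}\frac{\kappa}{T}=\sum_j\frac{\chi_j^2}{\tau_j(\infty)} .$$

A window replaces the persistence time by its truncated version, which is at most $2L+1$. Consider the stationary autoregressive case with fixed $\chi>0$ and $T\le N/2$. Every rule with $L+1\ll\min(\tau,T)$ then has a worst-case risk that exceeds that of ZVP by a diverging factor.

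The serial dependence behind these bounds can be very small. For $L=\infty$ in the stationary autoregressive case, the market constructed in the proof has idiosyncratic autocorrelations of magnitude at most $1/(\tau-1)$.

The next result holds day by day and for every factor path. With one factor, ZVP achieves the best trade-off between staleness and noise over all windows.

**Proposition 3.** *Suppose Assumptions 1(i)–(ii) and 2 hold with $q=1$ and a positive diagonal $\Psi$. Suppose also that $\varphi(x+y)\ge\varphi(x)\varphi(y)$, as holds for mixtures of exponentials. Then the systematic term in (6) is $\alpha_t=mf_t\beta_t$, where, for $t\ge2$,*
$$0\le\beta_t\le\min_{1\le u<t}\Big\{1-c_{ut}+\Big(\sum_{s=u}^{t-1}\frac{vf_s^2}{\Psi_{ss}}\Big)^{-1}\Big\}.$$

Here $\beta_t$ is the fraction of the average factor exposure that remains unhedged.

### 2.5 Oracle Risk

Theorem 2 allows arbitrarily weak factors and charges for the first days of learning. With stronger factors and an initial training period, ZVP does better.

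**Theorem 4.** *Consider the stationary autoregressive case under Assumption 1(i)–(ii), normalized so that $v_j=1$ and $\Psi_{tt}=1$. Let $T=2n$, with $n\to\infty$ and $n/N\to0$. Suppose that, for a constant $C_0$ and some $\nu\in(0,1]$,*
$$\chi^2\le C_0,\qquad\|\Psi\|\le C_0,\qquad\max_t\|f_t\|^2\le C_0\nu,\qquad\frac1n\sum_{s\le n}f_sf_s^\top\succeq\nu I_q .$$
*Then, with $C$ depending only on $C_0$,*
$$\frac1n\sum_{t=n+1}^{2n}\mathbb E(\widehat\omega_t^\top\mathbf r_t)^2\le\{1+o(1)\}\frac{1+\chi^2}{N}+C\Big(\frac1{\nu n^2}+\frac1\tau\Big).$$

The term $(1+\chi^2)/N$ is the asymptotic variance of the factor-eliminating weight built from the true current loadings. ZVP matches it if $N\ll\nu n^2$ and $N\ll\tau$.

For factor strength $N^\delta$, that is, $\nu=N^{\delta-1}$, the first condition reads $N^{\delta/2}\gg N/n$. This is the condition in Assumption 1(ii) of Chang et al. (2026). The drift term $1/\tau$ does not grow with the length of the training sample. Unlike their results, Theorem 4 concerns a time average and does not cover a general cross-sectional idiosyncratic covariance.

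### 2.6 Beyond Gaussian Returns

The last theorem allows heavy tails and some dependence across assets. It also shows how to use a known lower bound $\sigma_0^2$ on the spectrum of $\Psi$.

**Theorem 5.** *Fix $0\le\sigma_0<\sigma$.*

*(i) Suppose Assumptions 1(i), 1(iii) and 2 hold, $\Psi\succeq\sigma_0^2I_T$, and $T/N\to0$. Suppose that, for fixed $k$ and $C_0$:*

- *the assets can be split into $k$ groups of size at least $N/(2k)$, with independent paths within each group;*
- *$\mathbb E\{\sum_ta_t(r_{it}-\mu_t)\}^4\le C_0(a^\top\Gamma a)^2$ for all $a\in\mathbb R^T$.*

*Then, with $\lambda=-\{1-2(T/N)^{1/4}\}\sigma_0^2$,*
$$\sum_{t=1}^T(\mathbf r_t^\top\omega_t^{J,\lambda})^2\le(\sigma^2-\sigma_0^2)\kappa+o_{\rm p}(1+\kappa).$$
*For $\sigma_0=0$, this rule is ZVP with probability tending to one.*

*(ii) Let $\kappa>0$ and $\varepsilon\in(0,1)$. In the market of Theorem 1(i), every rule satisfies*
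$$\mathbb P\Big\{\sum_t(\omega_t^\top\mathbf r_t)^2>(1-\varepsilon)(\sigma^2-\sigma_0^2)\kappa\Big\}\ge\varepsilon/4 .$$

The constant in part (i) therefore cannot be improved. A known noise floor calls for a negative ridge penalty, in the spirit of the bias corrections of Goldberg et al. (2022) and Gurdogan and Shkolnik (2024) for constant loadings.

## 3 Numerical Illustration

Table 1 evaluates the bounds of Theorems 2 and 3 in the stationary autoregressive case; it is not a simulation. We take $N=5000$, $T=1000$ and $\chi^2=4$, which corresponds to betas with mean 1 and standard deviation 0.5.

**Table 1. Worst-case cumulative variance, in units of $\sigma^2$.**

| $\rho$ | $\tau$ | Any rule, at least | ZVP, at most | Window 22, at least | Window 63, at least |
|---|---|---|---|---|---|
| 0.980 | 99 | 44.6 | 55.7 | 110.8 | 56.1 |
| 0.990 | 199 | 24.3 | 30.4 | 99.5 | 42.8 |
| 0.996 | 499 | 12.2 | 15.3 | 93.2 | 35.9 |

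In the first row, the loadings have a half-life of about 34 days, so most of the history is stale. ZVP still has about half the worst-case variance of the best one-month rule, or less. In the last row, the ratio is below one sixth.

## 4 Conclusion

In a large Gaussian market with independent assets and bounded dispersion, the minimax cost of changing loadings is $\sigma^2\kappa$ to first order. Under convex drift with constant mean loadings, ZVP attains this cost without a window, a discount factor or a model of the drift. Windows much shorter than the persistence time and the horizon raise the worst-case risk. The exact minimax constant remains open when $T$ is comparable to $N$, and when idiosyncratic returns are known to be serially independent.

## Appendix A

We repeatedly use two facts about a positive definite matrix $A$. The first is
$$x^\top A^{-1}x=\max_a\{2a^\top x-a^\top Aa\}.\tag{A.1}$$
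The second follows from block inversion:
$$x_{\le t}^\top A_{\le t}^{-1}x_{\le t}-x_{<t}^\top A_{<t}^{-1}x_{<t}=\frac{(x_t-A_{t,<t}A_{<t}^{-1}x_{<t})^2}{A_{tt}-A_{t,<t}A_{<t}^{-1}A_{<t,t}} .\tag{A.2}$$

### A.1 Proof of Lemma 1

Since $\mathbf 1^\top\mathbf z_s=0$, the weights in (4) sum to one and $\mathbf z_s^\top\mathbf r_t=N\widehat\Gamma_{st}$. Hence
$$\mathbf r_t^\top\omega_t^{X,\lambda}=\widehat\mu_t-K_{t,<t}K_{<t}^{-1}\widehat\mu_{<t}.$$
Sum (A.2) over $t$ with $A=K$ and $x=\widehat\mu$. Each denominator is at most $K_{tt}$, which gives the inequality.

For $X=J$ and $\lambda=0$, the same calculation gives $\mathbf r_s^\top\omega_t^{J,0}=0$ for $s<t$. Thus $\omega_t^{J,0}$ is feasible in (1). It lies in the span of the constraint vectors $\mathbf 1,\mathbf r_1,\dots,\mathbf r_{t-1}$, so it is the feasible vector of minimum norm. Expanding its squared norm gives the last formula. □

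### A.2 Proof of Proposition 1

In (5), $\alpha_t=\mu_t-\Gamma_{t,<t}\Gamma_{<t}^{-1}\mu_{<t}$, and $s_t^2$ is the corresponding Schur complement. Thus (A.2) gives $\alpha_t^2=s_t^2(Q_t-Q_{t-1})$.

For any rule with zero in-sample returns, (5) gives
$$\mathbb E(\omega_t^\top\mathbf r_t)^2=\alpha_t^2+s_t^2\,\mathbb E\|\omega_t\|^2 .\tag{A.3}$$
The matrix $N\widehat\Gamma_{<t}$ is Wishart with $N-1$ degrees of freedom and is independent of $\widehat\mu_{<t}\sim\mathcal N(\mu_{<t},\Gamma_{<t}/N)$. Therefore $\mathbb E\widehat\Gamma_{<t}^{-1}=N\Gamma_{<t}^{-1}/(N-t-1)$. By Lemma 1,
$$\mathbb E\|\widehat\omega_t\|^2=\frac1N+\frac{Q_{t-1}+(t-1)/N}{N-t-1},$$
which proves (6).

For (ii), fix $s<t$ and take $f=0$. Let the idiosyncratic returns be independent $\mathcal N(0,\sigma^2)$, except that $Me_{is}$ is added on day $t$. This market lies in $\mathcal M^+$ for every $M$, and the law of the returns before day $t$ does not depend on $M$. The risk is at least $M^2\,\mathbb E(\omega_t^\top\mathbf r_s)^2$.

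A finite worst-case risk therefore forces $\omega_t^\top\mathbf r_s=0$ almost surely. The same then holds in every market, since nonsingular Gaussian laws have the same null sets. Among such rules, ZVP minimizes (A.3) by definition. □

### A.3 Proof of Lemma 2

Write $X_{st}=x_s^\top x_t$ with unit vectors $x_t$. Then
$$\sum_{s,t}X_{st}G(g)_{st}=\mathbb E\Big\|\sum_tg_t^\top(b_{it}-m_t)\,x_t\Big\|^2 .\tag{A.4}$$
The expression defining $\kappa(X)$ is therefore concave in $g$. It is affine in $X$, and the tapers form a compact convex set. By the minimax theorem (Sion, 1958),
$$\min_X\kappa(X)=\sup_g\Big\{2\sum_tm_t^\top g_t-\max_X\sum_{s,t}X_{st}G(g)_{st}\Big\}.$$
The minimum is attained because $\kappa(\cdot)$ is lower semicontinuous.

The inner maximum is the semidefinite program of Goemans and Williamson (1995). It and its dual are strictly feasible, so its value is
$$\min\Big\{\sum_td_t^2:\ d\in\mathbb R^T,\ G(g)\preceq\operatorname{diag}(d_t^2)\Big\}.$$
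If this constraint holds and $d_t=0$, then $g_t=0$ because $\Lambda_{tt}$ is positive definite. The feasible pairs $(g,d)$ are thus exactly those of the form $g_t=d_tf_t$ with $G(f)\preceq I_T$. Consequently,
$$\min_X\kappa(X)=\sup_{G(f)\preceq I_T}\ \sup_d\sum_t\{2d_t\mu(f)_t-d_t^2\}=\kappa .\qquad\square$$

### A.4 Proof of Theorem 1

(i) Let $f^*$ attain (7). Set $f=(\sigma^2-\sigma_0^2)^{1/2}f^*$ and $\Psi=\sigma^2I_T-G(f)$. Then $\Psi$ satisfies the stated bounds and $\Gamma=\sigma^2I_T$. Hence
$$\mathbf r_t=\mu_t\mathbf 1+\sigma\boldsymbol\xi_t,\qquad\|\mu\|^2=(\sigma^2-\sigma_0^2)\kappa,\tag{A.5}$$
with independent standard normal vectors $\boldsymbol\xi_t$. Every rule has
$$\mathbb E(\omega_t^\top\mathbf r_t)^2=\mu_t^2+\sigma^2\,\mathbb E\|\omega_t\|^2\ge\mu_t^2+\sigma^2/N.$$
Summing over $t$ proves (i).

(ii) Since $\kappa(X)=\kappa$ is finite, the concave quadratic defining it has a maximizer $g$. The first-order conditions give
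$$\sum_sX_{ts}\Lambda_{ts}g_s=m_t,\qquad\sum_{s,t}X_{st}G(g)_{st}=\kappa .$$
Put $h_i=\sum_sg_s^\top(b_{is}-m_s)\,x_s$. By these conditions and (A.4),
$$\mathbb E\|h_i\|^2=\kappa,\qquad\operatorname{Cov}(h_i^\top x_t,r_{it})=\mu_t .$$

Define $\widetilde\mu_t=N^{-1}\sum_i(h_i^\top x_t)z_{it}$ and $H=N^{-1}\sum_i\|h_i\|^2$. For every $a\in\mathbb R^T$,
$$2a^\top\widetilde\mu=\frac2N\sum_ih_i^\top\Big(\sum_ta_tz_{it}x_t\Big)\le H+a^\top(\widehat\Gamma\circ X)a .$$
Combining this with (A.1) gives
$$\widehat\mu^\top K^{-1}\widehat\mu\le Y:=H+\|\widehat\mu-\widetilde\mu\|^2/\lambda .$$

The variable $\widetilde\mu_t$ is the sample covariance of a Gaussian pair with covariance $\mu_t$ and variances at most $\kappa$ and $\sigma^2$. Hence $\mathbb E(\widetilde\mu_t-\mu_t)^2\le2\kappa\sigma^2/N$. It is independent of the sample mean $\widehat\mu_t$, which has mean $\mu_t$ and variance at most $\sigma^2/N$. With $\eta=\sqrt{T/N}\le1$, it follows that
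$$\mathbb EY\le\kappa+(1+2\kappa)\eta .$$

Moreover, $Y$ is a nonnegative polynomial of degree at most four in Gaussian variables. The $L^1$ and $L^2$ norms of such polynomials are equivalent up to an absolute constant (Janson, 1997, Chapter 5). Thus $(\mathbb EY^2)^{1/2}\le C\,\mathbb EY$.

Finally, let $U=\max_t(\widehat\Gamma_{tt}-\sigma^2)_+$. Since $\mathbb E\widehat\Gamma_{tt}\le\sigma^2$,
$$\mathbb EU^2\le\sum_t\operatorname{Var}(\widehat\Gamma_{tt})\le2\sigma^4\eta^2.$$
Lemma 1 and the Cauchy–Schwarz inequality now give
$$\mathbb{CV}(\omega^{X,\lambda})\le\mathbb E[\{\sigma^2(1+\eta)+U\}Y]\le\sigma^2(1+C\eta)\,\mathbb EY,$$
which proves (ii). □

### A.5 Proof of Theorem 2

We need a maximum principle for convex kernels. The positivity it asserts goes back to Hájek (1956), who studied linear estimation of a mean.

**Lemma 3.** *Let $c$ be one of the correlation matrices in Assumption 2, let $A$ be a nonempty set of days, and let $\eta_s\ge0$ for $s\in A$. There is $g\ge0$, supported on $A$, such that $p=cg$ satisfies $p_t\le1$ for all $t$, and $p_s+\eta_sg_s=1$ for all $s\in A$.*

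*Proof.* First suppose the increments are finite, so that $c_{st}=\varphi(|u_s-u_t|)$ for real numbers $u_t$. Minimize
$$g^\top cg+\sum_{s\in A}\eta_sg_s^2-2\,\mathbf 1^\top g$$
over $g\ge0$ supported on $A$. A minimizer exists because $g^\top cg\ge\|g\|^2$ on this set. It satisfies $p_s+\eta_sg_s\ge1$ on $A$, with equality wherever $g_s>0$.

The function $P(u)=\sum_sg_s\varphi(|u-u_s|)$ is therefore at most one at each $u_s$ with $g_s>0$. It is convex between consecutive such points and does not increase as $u$ moves away from the extreme ones. Hence $P\le1$ everywhere. This gives $p_t\le1$ for all $t$, and it forces equality at the points of $A$ where $g_s=0$.

For infinite increments, take a limit of finite ones. A subsequence of the solutions converges because $0\le g_s\le p_s\le1$. □

(i) Apply Lemma 3 with all days and $\eta=0$ to obtain $g_j\ge0$ with $c_jg_j=\mathbf 1$. Let $g_t^*\in\mathbb R^q$ have coordinates $m_jg_{j,t}/v_j$. Then $\sum_s\Lambda_{ts}g_s^*=m_t$. Thus $g^*$ attains $\kappa(J)$, and $\kappa(J)=\sum_j\chi_j^2\,\mathbf 1^\top g_j$.

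All entries
$$G(g^*)_{st}=\sum_j\chi_j^2\,g_{j,s}\,c_{j,st}\,g_{j,t}$$
are nonnegative, and every taper has $X_{st}\le1$. Evaluating the definition of $\kappa(X)$ at $g^*$ gives $\kappa(X)\ge\kappa(J)$. By Lemma 2, $\kappa=\kappa(J)$.

For an autoregressive loading, drop the index $j$. Put $\theta_t=(1-\rho_t)/(1+\rho_t)$ for $2\le t\le T$, and $\theta_1=\theta_{T+1}=1$. Let $g_t=(\theta_t+\theta_{t+1})/2$. Using $\rho_t(1+\theta_t)=1-\theta_t$, forward and backward induction give
$$\sum_{s<t}c_{st}g_s=\frac{1-\theta_t}2,\qquad\sum_{s>t}c_{st}g_s=\frac{1-\theta_{t+1}}2 .$$
Hence $cg=\mathbf 1$ and $\mathbf 1^\top g=1+\sum_{t=2}^T\theta_t$, which proves (8).

(ii) The lower bound is Theorem 1(i) with $\sigma_0=0$. For the upper bound, substitute $g_t=a_tf_t$ into the definition of $\kappa(J)$. This gives
$$2a^\top\mu(f)-a^\top G(f)a\le\kappa\qquad\text{for all }a\text{ and }f.\tag{A.6}$$
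Since $\Gamma\succeq G(f)$, (A.1) yields $Q_t\le Q_T\le\kappa$. In $\mathcal M^+$ we have $s_t^2\le\sigma^2$, so Proposition 1 gives
$$\mathbb{CV}(\widehat\omega)\le\sigma^2\Big\{\kappa+\frac{T(1+\kappa)}{N-T-1}\Big\}=\sigma^2\,\frac{(N-1)\kappa+T}{N-T-1}.$$
This implies the stated bound. □

### A.6 Proof of Proposition 2

We may assume $\chi>0$. The combined loading $\widetilde b_{it}=\chi^{-1}\sum_jm_jb_{ijt}/v_j$ is a Gaussian Markov process with mean $\chi$, variance one and correlations $c_{st}$.

Call day 1 active. After an active day $s$, let the next active day be the first $t$ with $c_{st}^2\le1/(N+1)$. Choose $f_t$ so that $b_{it}^\top f_t=(\sigma^2-\sigma_0^2)^{1/2}\,\widetilde b_{it}$ on active days, and take $f_t=0$ otherwise. With $\Psi=\sigma_0^2I_T$, this market is in $\mathcal M$.

Day 1 costs at least $(\sigma^2-\sigma_0^2)\chi^2$. For consecutive active days $s<t$, condition on the loadings through day $s$ and the returns before day $t$. Write $c=c_{st}$ and $y=(\widetilde b_{is}-\chi)_{i\le N}$. The conditional risk on day $t$, divided by $\sigma^2-\sigma_0^2$, is at least
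$$\min_{\omega\in\mathbb R^N}\{(\chi+c\,\omega^\top y)^2+(1-c^2)\|\omega\|^2\}=\frac{\chi^2}{1+c^2\|y\|^2/(1-c^2)} .$$
Since $\mathbb E\|y\|^2=N$, Jensen's inequality bounds the expectation below by $\chi^2/2$.

It remains to bound the number $n$ of active days. With $\theta_t$ as above, $\theta_t\le\min\{1,\tfrac12\log(1/\rho_t)\}$. Each run of inactive days therefore contributes at most $\tfrac14\log(N+1)$ to $\sum_t\theta_t$, and there are at most $n$ such runs. Thus
$$1+\sum_{t=2}^T\theta_t\le n\{1+\tfrac14\log(N+1)\}.$$
The claim follows from (8). □

### A.7 Proof of Theorem 3

Put $A=\sum_j\chi_j^2/\tau_j(L)$. If $A=0$, take $f=0$ and $\Psi=\sigma^2I_T$. Otherwise, fix $\zeta\in(0,1)$ and take the constant factor path
$$f_{j,t}=\frac{\zeta\sigma}{\sqrt A}\cdot\frac{m_j}{v_j\tau_j(L)} ,$$
so that $\mu_t=\zeta\sigma\sqrt A$.

Let $G^L$ keep the entries of $G(f)$ with $|s-t|\le L$ and set the others to zero. It is symmetric and nonnegative, with row sums at most $\zeta^2\sigma^2$. Hence $\Psi=\sigma^2I_T-G^L$ is positive definite and has norm at most $2\sigma^2$.

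Now $\Gamma_{tt}=\sigma^2$ and $\Gamma_{st}=0$ for $0<|s-t|\le L$. Thus $\mathbf r_t$ is independent of the preceding $L$ days. A rule with window $L$ has risk at least $\zeta^2\sigma^2A+\sigma^2/N$ on each day. Let $\zeta\to1$.

For the limit, fix $j$ and sum the equations $c_jg_j=\mathbf 1$:
$$T=\sum_sg_{j,s}\sum_t\varphi_j(|t-s|).$$
The inner sum is at most $\tau_j(\infty)$. For finite $L$, it is at least $\tau_j(L)$ except on at most $2L$ days. Since $0\le g_{j,s}\le1$,
$$T/\tau_j(\infty)\le\mathbf 1^\top g_j\le2L+T/\tau_j(L).$$
Divide by $T$, let $T\to\infty$, and then let $L\to\infty$. □

### A.8 Proof of Proposition 3

Let $A=\{s<t:f_s\ne0\}$ and $D_s=vf_s^2/\Psi_{ss}$. Returns on the other past days are independent of all remaining returns and drop out of (5). If $A$ is empty, take $\beta_t=1$.

Otherwise, apply Lemma 3 with $\eta_s=1/D_s$. It gives $g_A=\{c_A+\operatorname{diag}(1/D_s)\}^{-1}\mathbf 1\ge0$. Substitution into the formula for $\alpha_t$ yields $\alpha_t=mf_t(1-p_t)$. Thus $\beta_t=1-p_t\in[0,1]$.

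Fix $u<t$, and put $W=A\cap\{u,\dots,t-1\}$ and $S=\sum_{s\in W}D_s$. The bound is trivial if $S=0$ or $c_{ut}=0$. Otherwise,
$$\sum_{s\in W}D_s(1-p_s)=\sum_{s\in W}g_s\le\frac{p_t}{c_{ut}}\le\frac1{c_{ut}} .$$
Some $s\in W$ therefore has $p_s\ge1-1/(c_{ut}S)$.

The assumptions on $\varphi$ give $c_{kt}\ge c_{ks}c_{st}$ for every $k$. Hence $p_t\ge c_{ut}p_s\ge c_{ut}-1/S$, as required. □

### A.9 Proof of Theorem 4

Let $M=\sum_{s\le n}f_sf_s^\top$. For $y\in\mathbb R^q$ and $s\le n$, put $a_s=f_s^\top M^{-1}y$. Then
$$\sum_sa_sf_s=y,\qquad\sum_s|a_s|\,\|f_s\|\le C_0\|y\|,\qquad\|a\|^2\le\frac{\|y\|^2}{\nu n}.$$
Also, $\Lambda_{st}=\rho^{|s-t|}I_q$ and $1-\rho^{|s-t|}\le4n/\tau$.

First take $y$ to be the mean loading vector. Then $a^\top\mu_{\le n}=\chi^2$ and $a^\top\Gamma_{\le n}a\le\chi^2+Cn/\tau+C/(\nu n)$. By (A.1),
$$Q_n\ge\chi^2-Cn/\tau-C/(\nu n).$$
By (A.6) and (8), $Q_T\le\chi^2(1+2n/\tau)$. Since $s_t^2\le\Gamma_{tt}\le1+C_0$, Proposition 1 gives
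$$\frac1n\sum_{t>n}\alpha_t^2\le\frac{1+C_0}{n}(Q_T-Q_n)\le C\Big(\frac1{\nu n^2}+\frac1\tau\Big).$$

Next take $y=f_t$ for $t>n$. Then
$$r_{it}-\sum_sa_sr_{is}=\sum_sa_sf_s^\top(b_{it}-b_{is})+\Big(e_{it}-\sum_sa_se_{is}\Big).$$
The variance of this residual bounds $s_t^2$ from above, so $s_t^2\le Cn/\tau+(1+Cn^{-1/2})^2$. Using also $s_t^2\le1+C_0$ and the bound on $Q_T$,
$$s_t^2(1+Q_{t-1})\le\{1+o(1)\}(1+\chi^2)+Cn/\tau .$$
Substitute both estimates into (6) and use $n/N\to0$. □

### A.10 Proof of Theorem 5

(i) We use the following result of Oliveira (2016, Theorem 1.1). Let $y_1,\dots,y_n\in\mathbb R^T$ be i.i.d., with $\mathbb Ey_iy_i^\top=I_T$ and $\mathbb E(a^\top y_i)^4\le C_0\|a\|^4$ for all $a$. For a constant $C$ depending only on $C_0$, with probability at least $1-\delta$,
$$\frac1n\sum_iy_iy_i^\top\succeq\Big(1-C\sqrt{\frac{T+\log(2/\delta)}{n}}\Big)I_T .$$

Apply it within each group to $y_i=\Gamma^{-1/2}(r_{it}-\mu_t)_{t\le T}$. The overall mean $\bar y$ satisfies $\mathbb E\|\bar y\|^2\le kT/N$. With $\eta=(T/N)^{1/4}$, it follows that $\widehat\Gamma\succeq(1-\eta)\Gamma$ with probability tending to one. On this event, for $\eta<1/2$,
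$$K=\widehat\Gamma-(1-2\eta)\sigma_0^2I_T\succeq(1-2\eta)G(f)+\eta\Gamma .$$
By (A.1) and (A.6),
$$\widehat\mu^\top K^{-1}\widehat\mu\le\frac{\kappa}{1-2\eta}+\frac{\|\bar y\|^2}{\eta}=\kappa+o_{\rm p}(1+\kappa).$$

Each $\widehat\Gamma_{tt}$ is at most $N^{-1}\sum_i(r_{it}-\mu_t)^2$, which has mean at most $\sigma^2$ and variance at most $kC_0\sigma^4/N$. Chebyshev's inequality and a union bound give $\max_tK_{tt}\le\sigma^2-\sigma_0^2+o_{\rm p}(1)$. Lemma 1 completes the proof.

(ii) In the market (A.5), put $A=\|\mu\|^2$ and $\ell_t=\omega_t^\top\mathbf r_t$. Given the past, $\ell_t$ is symmetric about $\mu_t$. Define $Y_t=\min(\ell_t^2,2A)$ if $\sum_{s<t}\ell_s^2\le A$, and $Y_t=\mu_t^2$ otherwise.

For every real $x$,
$$\min\{(\mu_t+x)^2,2A\}+\min\{(\mu_t-x)^2,2A\}\ge2\mu_t^2 .$$
Hence $\mathbb E\sum_tY_t\ge A$. By construction $\sum_tY_t\le4A$, and $\sum_tY_t=\sum_t\ell_t^2$ whenever the latter is at most $(1-\varepsilon)A$. Therefore
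$$A\le(1-\varepsilon)A+4A\,\mathbb P\Big\{\sum_t\ell_t^2>(1-\varepsilon)A\Big\},$$
which proves the claim. □
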